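\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\allowdisplaybreaks

\title{Large Bias Beyond the Bias-Generalized NTK:\\ Sparsely Activated Networks Pass from Memorization to Teacher Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-hidden-layer ReLU networks of width $m$ in the neural tangent kernel (NTK) parameterization, with all biases initialized to a constant $B$. For $B^2\le\frac12\log m$, Yang, Jiang, Zhang, Liang and Wang proved that these networks stay sparsely activated and obey a kernel generalization bound. We show how far generalization can be improved by changing $B$, on the task of learning one ReLU neuron on the sphere in $\R^d$.
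Almost up to $B^2=\log m$, the network is subject to the lower bound for kernel methods: squared error $o(d^{-3})$ needs $e^{\Omega(d)}$ samples.
Between $B^2\approx\log m$ and $B^2\approx2\log m$ the behavior reverses. After the labels are raised to a tiny positive floor, plain gradient descent recovers the teacher uniformly on the sphere, to any prescribed accuracy, from $O(d\log^4d)$ samples. Polynomial width and polynomially many steps suffice.
In particular, for $B^2=\gamma\log m$ and $m\to\infty$, the network only memorizes its sample when $0<\gamma<1$ and has vanishing test error when $1<\gamma<2$. The normalized initial NTK matrix has the same limit in both cases.
The main step is to prove that arbitrarily many neurons travel together through a nonsmooth empirical loss without splitting.
\end{abstract}

\section{Introduction}
Initializing the biases of a wide ReLU network at a large constant $B$ leaves only a fraction $p\le e^{-B^2/2}$ of the neurons active on each input. This makes gradient steps cheaper \cite{SYZ21}. Yang, Jiang, Zhang, Liang and Wang \cite{YJZLW23} studied what such networks learn. They introduced the bias-generalized NTK $H^\infty(B)$ and, for $B\le\sqrt{0.5\log m}$, proved linear convergence and a generalization bound with leading term
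\begin{equation}\label{eq:source}
\sqrt{32\,e^{-B^2/2}\,y^\top H^\infty(B)^{-1}y\,/\,n}.
\end{equation}
In this analysis, the bias selects a kernel, and the network inherits the limitations of that kernel.

The sample continues to activate neurons until $B\approx\sqrt{2\log m}$, which is twice the largest bias covered by that theory. It is natural to expect nothing of statistical value from the remaining range. As $B$ grows, $H^\infty(B)$ approaches a multiple of the identity, and such a kernel can only memorize. We show that this expectation is correct up to $B^2\approx\log m$ and wrong beyond it. We keep the architecture, scaling, symmetric initialization and update rule of \cite{YJZLW23}, and take a single ReLU neuron as the target. Our contributions are the following.

\begin{enumerate}
\item \textbf{Recovery above the threshold.} Theorem~\ref{thm:rec} shows that once $B^2$ exceeds $\log m$ by $O(\log(n/\varepsilon))$, gradient descent recovers the teacher to uniform error $\varepsilon$ from $n=O(d\log^4d)$ samples. The sample size depends on neither $m$ nor $\varepsilon$, and it is optimal up to the logarithmic factor. The theorem holds almost up to the bias at which no neuron is active.

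\item \textbf{A lower bound below the threshold.} Theorem~\ref{thm:low} shows that for $B^2\le\log m-14\log n-2\log\log m$, the squared test error is $\Omega(1/\log^3n)$ at every iteration, for all $d\le n\le e^{d/24}$. It is bounded below by a constant when $n$ is polynomial in $d$. At large enough polynomial width, this covers every bias allowed in \cite{YJZLW23}.

\item \textbf{Generalization is not monotone in sparsity.} As $B$ increases, the network is first a kernel method, then a pure memorizer, then a feature learner, and finally inactive (Corollary~\ref{cor:phase}). At one polynomial width, changing $B$ reduces the test error from a constant to $O(n^{-3})$ (Corollary~\ref{cor:sep}).
\end{enumerate}
Table~\ref{tab} places these results next to earlier work.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & $\gamma=B^2/\log m$ & Active neurons & Test error\\ \hline
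\cite{ADHLW19} & no bias & $\Theta(m)$ & kernel upper bound\\ \hline
\cite{SYZ21} & $2/5$ & $O(m^{4/5})$ & not studied\\ \hline
\cite{YJZLW23} & $[0,1/2]$ & $O(m^{3/4})$ at best & kernel upper bound \eqref{eq:source}\\ \hline
Theorem~\ref{thm:low} & $[0,1)$ & $m^{1-\gamma/2-o(1)}$ initially & kernel lower bound\\ \hline
Theorem~\ref{thm:rec} & $(1,2)$ & $O(nm^{1-\gamma/2})$ & tends to $0$ with $n=\widetilde O(d)$\\ \hline
\end{tabular}
\caption{Results at large width, with active neurons counted per training input. The first three rows allow general labels. The last two concern a ReLU teacher.}
\label{tab}
\end{table}

\textbf{Scope.} The recovery theorem is an example, and it does not assert that a large bias helps for every target. It uses the labels $\max\{f_*(x_i),\tau\}$ with a floor $0<\tau\le n^{-5}$. The learner can apply this floor itself, much like the label shift suggested in \cite{YJZLW23}, and the lower bound holds with or without it. We do not prove recovery for $\tau=0$, and we do not treat the window around $B^2=\log m$ between the two theorems. The polynomial exponents are large and have not been optimized.

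\subsection{Related Works}
\textbf{Learning one neuron.} A student with one neuron learns a ReLU from $O(d)$ Gaussian samples \cite{Sol17}; see \cite{VYS21} for the role of a bias. Xu and Du \cite{XD23} treat overparameterized students on the population loss, which decays at rate $t^{-3}$. Recovery through explicit regularization is studied in \cite{AS21,WHCP22}. Recent work analyzes two student neurons on finite samples from a linear target \cite{TXS26}, and their collapse and later splitting on the population loss of a two-neuron teacher \cite{LLWW26}.

The closest result is that of Chistikov, Englert and Lazi\'c \cite{CEL23}, who prove recovery at any width by gradient flow on both layers. We follow their outline: negative neurons switch off, and positive neurons form a bundle that does not separate. They assume that every input is within angle $\pi/4$ of the teacher, so the teacher is linear on the sample. They also need an initialization that is exponentially small in $n$. Our inputs are isotropic and lie on both sides of the teacher's kink, and our effective initialization is only polynomially small. This requires a different argument for keeping the bundle together. We know of no earlier result in which unregularized gradient descent, with arbitrarily many trained neurons, recovers a ReLU to arbitrary accuracy from $\widetilde O(d)$ isotropic samples.

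\textbf{Lazy training and kernel lower bounds.} It is well known that the output scale decides whether training is lazy \cite{COB19,GSJW20}. Here that scale is fixed at its NTK value, and the bias changes the effective scale by removing neurons. Lower bounds for kernels on a single neuron appear in \cite{YS19,GMMM21,KMS20}. Theorem~\ref{thm:low} combines the dimension argument from this literature with a linearization in the style of \cite{DZPS19,YJZLW23}. Its purpose is to carry the bound up to the threshold.

\textbf{Sparsely activated networks.} Awasthi et al.\ \cite{ADKM24} and Li et al.\ \cite{LSJGH26} bound the capacity of classes of sparsely activated networks. Such bounds do not identify the network that gradient descent selects.

\section{Preliminaries}
\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_{L^2}$ for the norm under the uniform probability measure on the unit sphere $\mathbb S^{d-1}$. Let $\sigma(s)=\max\{s,0\}$ and $\tx=(x,-1)$, so that $\norm{\tx}=\sqrt2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $d$ exceeds a large absolute constant and $d\le n\le e^{d/24}$.

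\subsection{Problem Formulation}
The inputs $x_1,\dots,x_n$ are independent and uniform on $\mathbb S^{d-1}$. For a fixed unit vector $v$, the teacher is
\[
f_*(x)=\sigma(z(x)),\qquad z(x)=\sqrt d\,\ip{v,x}=\ip{u_*,\tx},\qquad u_*=(\sqrt d\,v,0).
\]
Thus $\norm{f_*}_{L^2}^2=1/2$. We write $z_i=z(x_i)$.

The network has even width $m$ and parameters $\theta_r=(w_r,b_r)$. Its output at step $t$ is
\[
f_t(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\ip{\theta_r(t),\tx}).
\]
We use the symmetric initialization from the generalization theorem of \cite{YJZLW23}. The neurons form $m/2$ independent pairs. The two neurons of a pair share $w_r(0)\sim\mathcal N(0,I_d)$ and have opposite signs $a_r\in\{\pm1\}$. Every bias starts at $b_r(0)=B\ge0$. Hence $f_0\equiv0$.

Neuron $r$ is \emph{active} on $x$ if $\ip{\theta_r,\tx}\ge0$, and $\I_{r,i}(t)$ indicates that it is active on $x_i$ at step $t$. The signs are fixed. Gradient descent on $\frac12\sum_i(f(x_i)-y_i)^2$ is
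\begin{equation}\label{eq:gd}
\theta_r(t+1)=\theta_r(t)-\frac{\eta a_r}{\sqrt m}\sum_{i=1}^n(f_t(x_i)-y_i)\,\I_{r,i}(t)\,\tx_i .
\end{equation}
The bias-generalized NTK is
\[
K_B(x,x')=\ip{\tx,\tx'}\,\Pp_w\big[\ip{w,x}\ge B,\ \ip{w,x'}\ge B\big].
\]
Its matrix on the sample is $H^\infty=H^\infty(B)$, with least eigenvalue $\lambda=\lambda(B)$. Finally, set
\[
p=\Pp[\mathcal N(0,1)\ge B],\qquad \Gamma=\sqrt m\,e^{-B^2/2}.
\]
The threshold $B^2=\log m$ corresponds to $\Gamma=1$.

\section{Main Theory}
\subsection{Recovery and Sparsity above the Threshold}
\subsubsection{Results}
\begin{theorem}[Recovery]\label{thm:rec}
There is an absolute constant $C_0$ with the following property. Let $n\ge C_0d\log^4d$ and $0<\tau\le n^{-5}$, and train on $y_i=\max\{f_*(x_i),\tau\}$. Suppose that
\[
\Gamma\le\frac{\tau^2}{n^3},\qquad nmp\ge32\log n,\qquad 0<\eta\le\frac{\tau}{n^2p}.
\]
Put $\varepsilon_t=3\sqrt d\,\exp\big(-\eta n^2pt/(56d)\big)$. With probability at least $1-C/n$ over the sample and the initialization, at most $2nmp$ neurons are ever updated or active on a training input, and for all $t\ge0$,
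\[
\max_i|f_t(x_i)-f_*(x_i)|\le\varepsilon_t,
\qquad
\sup_{x\in\mathbb S^{d-1}}|f_t(x)-f_*(x)|\le\varepsilon_t+n^2\tau .
\]
\end{theorem}

The first condition says that $B^2\ge\log m+2\log(n^3/\tau^2)$. The second is needed up to its logarithmic factor, because with probability at least $1-nmp$ no neuron is active on the sample and $f_t\equiv0$. The two conditions are compatible once $m$ is polynomial in $n$ and $1/\tau$. There is no upper bound on the number of trained neurons and no lower bound on the learning rate. On the sample, the network converges to the original labels $f_*(x_i)$, so the floor leaves no trace there.

\subsubsection{Key Ideas in the Proof of Theorem~\ref{thm:rec}}\label{sec:ideas}
Call a pair \emph{live} if it is initially active on some training input. The other pairs never move, and their outputs cancel everywhere. Let $N$ be the number of live pairs, and set
\[
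u_r=\frac N{\sqrt m}\,\theta_r,\qquad h=\frac{\eta nN}m .
\]
By homogeneity of $\sigma$,
\begin{equation}\label{eq:scaled}
f_t(x)=\frac1N\sum_{r\text{ live}}a_r\sigma(\ip{u_r(t),\tx}),\qquad
u_r(t+1)=u_r(t)-\frac{ha_r}{n}\sum_i(f_t(x_i)-y_i)\I_{r,i}(t)\tx_i .
\end{equation}
This is a network in mean-field scaling whose initial weights have norm at most $n\sqrt d\,\Gamma$. Because the bias is trained, all inner products $\ip{\tx_i,\tx_j}$ are positive. The labels are positive as well. As a result, the negative neurons switch off and the positive neurons become active on the whole sample, while all of them are still close to the origin.

The difficulty is to keep the positive neurons together. A neuron's gradient jumps when its hyperplane crosses an input with $z_i>0$. If some neurons cross before others, the jump pushes them apart, and this can happen however close they were. We prove that no such crossing occurs after the initial phase, although the neurons must cross every input with $z_i<0$.

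To do so, we define the dynamics that one neuron would follow if it were forced to stay active wherever the teacher is. Let
\begin{equation}\label{eq:ref}
\psi(u;x)=\begin{cases}\ip{u-u_*,\tx},&z(x)>0,\\ \sigma(\ip{u,\tx}),&z(x)\le0,\end{cases}
\qquad
\widehat G(u)=\frac1n\sum_i\psi(u;x_i)\tx_i .
\end{equation}
The \emph{reference flow} is the solution of $\dot U=-\widehat G(U)$ with $U(0)=0$. It is the gradient flow of a smooth convex function. Let $\mu=\Theta(1/d)$ be the least eigenvalue of $\E[\I(z>0)\tx\tx^\top]$, and let $S=3\log n/\mu$. The next lemma says that the forcing is never needed.

\begin{lemma}[Margin along the reference flow]\label{lem:margin}
Let $n\ge C_0d\log^4d$. With probability at least $1-C/n$, for every $j$:
\begin{enumerate}
\item if $z_j>0$, then $\ip{U(s),\tx_j}\ge cn^{-3}$ for all $s\ge1/25$;
\item if $z_j<0$, then $\ip{U(s),\tx_j}\le-cn^{-3}$ for all $s\ge S$.
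\end{enumerate}
\end{lemma}

\textbf{Proof idea of Lemma~\ref{lem:margin}.} The bias adapts about $d$ times faster than the weights. In the population flow, the student's slope stays too small, and the bias compensates with a positive intercept of exact order $e^{-\mu s}$. We must show that the sampling error at each $x_j$ stays below this shrinking intercept. The sampling error does decay at the same rate, but its Euclidean norm has a prefactor of about $d/\sqrt n$, which would require $n\gg d^2$. A leave-one-out argument, in the spirit of \cite{MWCC20}, reduces the prefactor at $x_j$ to $\sqrt{d/n}\log^2n$.

Given the lemma, two positive neurons can disagree only at inputs with $z_i<0$. There the residual is at least $-\tau$, so up to an error of order $\tau$, a disagreement draws them together. The full proof is in Appendix~\ref{app:rec}.

\subsection{Lower Bound below the Threshold}
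\subsubsection{Results}
Let $k$ be the least integer with $\binom dk\ge n^2$. Since $\binom dj\ge2^j$ for $j\le d/2$, we have $k\le\lceil2\log_2n\rceil\le d/2$. If $n\le d^A$, then $k$ is bounded in terms of $A$.

\begin{theorem}[Lower bound]\label{thm:low}
Suppose that $\Gamma\ge n^7\log m$ and $0<\eta\le1/(2np)$. With probability at least $1-C/n$, we have $\lambda>0$, and for all labels with $\norm y_\infty\le n$ and all $t\ge0$,
\[
\sum_i(f_t(x_i)-y_i)^2\le(1-\eta\lambda/2)^{2t}\norm y^2
\qquad\text{and}\qquad
\norm{f_t-f_*}_{L^2}^2\ge\frac{c}{k^3}.
\]
\end{theorem}

The bound is uniform over labels and times, so flooring the labels, shifting them or stopping early does not avoid it. Even $e^{d/24}$ samples leave squared error $\Omega(d^{-3})$.

\subsubsection{Key Ideas in the Proof of Theorem~\ref{thm:low}}
Each neuron moves by at most $O(n^2\sqrt{\log m}/\Gamma)$. The flipping estimate of \cite{YJZLW23}, applied at a test input as well as on the sample, then places $f_t$ near the span of the $n$ functions $K_B(\cdot,x_i)$. This span captures little of the teacher's component in spherical harmonics of degree at least $k$. Because of the kink, that component has squared norm $\Omega(k^{-3})$. The proof is in Appendix~\ref{app:low}.

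\subsection{The Whole Range of Biases}
\begin{corollary}[Separation at one polynomial width]\label{cor:sep}
Let $n=\lceil C_0d\log^4d\rceil$, $m=2n^{30}$, $\tau=n^{-5}$, $y_i=\max\{f_*(x_i),\tau\}$ and $\eta=\tau/(n^2p)$. For each $B$ below, the conclusion holds with probability at least $1-C/n$.
\begin{enumerate}
\item If $0\le B\le\sqrt{0.5\log m}$, then $\norm{f_t-f_*}_{L^2}\ge c$ for all $t$.
\item If $B^2=\log m+26\log n$, then $\sup_x|f_t(x)-f_*(x)|\le2n^{-3}$ for all $t\ge n^6$, and at most $2n^3$ neurons are ever updated.
\end{enumerate}
\end{corollary}

\begin{corollary}[Four phases]\label{cor:phase}
Fix $d$, $n\ge C_0d\log^4d$ and $\gamma\ge0$. Let $B^2=\gamma\log m$, $\tau=1/\log m$, $y_i=\max\{f_*(x_i),\tau\}$ and $\eta=\tau/(n^2p)$. For all large $m$, the following holds with probability at least $1-C/n$, where $o(1)$ refers to $m\to\infty$.
\begin{enumerate}
\item If $\gamma=0$, then $f_t(x_i)\to y_i$ for all $i$, and $\inf_t\norm{f_t-f_*}_{L^2}^2\ge c/k^3$.
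\item If $0<\gamma<1$, then $f_t(x_i)\to y_i$ for all $i$, but $\sup_t\norm{f_t}_{L^2}=o(1)$.
\item If $1<\gamma<2$, then $\limsup_t\sup_x|f_t(x)-f_*(x)|=o(1)$.
\item If $\gamma\ge2$, then $f_t\equiv0$ for all $t$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:kernel}
The NTK matrix does not reveal the transition between the second and third phases. For every $0<\gamma<2$, the empirical NTK matrix at initialization, divided by $p$, tends to $2I$ in probability. Moreover, under the hypotheses of Theorem~\ref{thm:rec}, the quantity \eqref{eq:source} is at least $\sqrt B$ with probability $1-C/n$, while the limiting error is at most $n^2\tau$.
\end{remark}
These statements are proved in Appendix~\ref{app:cor}.

\begin{thebibliography}{YJZLW23}
\small
\bibitem[ADHLW19]{ADHLW19} S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
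\bibitem[ADKM24]{ADKM24} P. Awasthi, N. Dikkala, P. Kamath, R. Meka. Learning neural networks with sparse activations. COLT, 2024.
\bibitem[AS21]{AS21} S. Akiyama, T. Suzuki. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. arXiv:2106.06251.
\bibitem[CEL23]{CEL23} D. Chistikov, M. Englert, R. Lazi\'c. Learning a neuron by a shallow ReLU network: dynamics and implicit bias for correlated inputs. arXiv:2306.06479.
\bibitem[COB19]{COB19} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem[DZPS19]{DZPS19} S. Du, X. Zhai, B. P\'oczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
\bibitem[GMMM21]{GMMM21} B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Annals of Statistics, 2021.
\bibitem[GSJW20]{GSJW20} M. Geiger, S. Spigler, A. Jacot, M. Wyart. Disentangling feature and lazy training in deep neural networks. arXiv:1906.08034.
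\bibitem[KMS20]{KMS20} P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.
\bibitem[LLWW26]{LLWW26} B. Li, M. Li, D. Wu, T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118.
\bibitem[LSJGH26]{LSJGH26} X. Li, Z. Sha, J. Jiang, J. Gao, A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130.
\bibitem[MWCC20]{MWCC20} C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. Foundations of Computational Mathematics, 2020.
\bibitem[NM20]{NM20} Q. Nguyen, M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
\bibitem[OS20]{OS20} S. Oymak, M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.
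\bibitem[Sol17]{Sol17} M. Soltanolkotabi. Learning ReLUs via gradient descent. NeurIPS, 2017.
\bibitem[SYZ21]{SYZ21} Z. Song, S. Yang, R. Zhang. Does preprocessing help training over-parameterized neural networks? arXiv:2110.04622.
\bibitem[TXS26]{TXS26} B. Tinaz, C. Xie, M. Soltanolkotabi. When both layers learn: training dynamics of representing linear models via ReLU networks. arXiv:2606.04476.
\bibitem[Ver12]{Ver12} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\bibitem[VYS21]{VYS21} G. Vardi, G. Yehudai, O. Shamir. Learning a single neuron with bias using gradient descent. arXiv:2106.01101.
\bibitem[WHCP22]{WHCP22} Y. Wang, Y. Hua, E. Cand\`es, M. Pilanci. Overparameterized ReLU neural networks learn the simplest models: neural isometry and exact recovery. arXiv:2209.15265.
\bibitem[YJZLW23]{YJZLW23} H. Yang, Z. Jiang, R. Zhang, Y. Liang, Z. Wang. Neural networks with sparse activation induced by large bias: tighter analysis with bias-generalized NTK. arXiv:2301.00327.
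\bibitem[YS19]{YS19} G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.
\end{thebibliography}

\appendix

\section{Recovery}\label{app:rec}
\textbf{Notation.} Put $\kappa=\sqrt{d/n}\,\log^2n$. For large $d$, the assumption $n\ge C_0d\log^4d$ gives $\kappa\le4/\sqrt{C_0}$. The constants $c,C$ below do not depend on $C_0$, so we may take $\kappa$ as small as needed. The standard probability facts that we use are listed in Appendix~\ref{app:prob}.

Let $\nu=\E\sigma(z)\in[0.39,0.41]$. By symmetry,
\[
A:=\E[\I(z>0)\tx\tx^\top]=\begin{pmatrix}I/(2d)&-\nu v/\sqrt d\\-\nu v^\top/\sqrt d&1/2\end{pmatrix}.
\]
Its least eigenvalue $\mu$ is the smaller root of
\begin{equation}\label{eq:mu}
\Big(\frac1{2d}-\mu\Big)\Big(\frac12-\mu\Big)=\frac{\nu^2}d .
\end{equation}
As $d\to\infty$ we have $d\mu\to\frac12-\frac1\pi$. Hence $\frac1{6d}\le\mu\le\frac1{5d}$ and $S\le18d\log n$. Put $\hat\mu=(1-1/\log n)\mu\ge1/(7d)$. Then $e^{-\mu S}=n^{-3}$ and $e^{(\mu-\hat\mu)S}=e^3$.

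\subsection{The sample}
\begin{lemma}\label{lem:data}
With probability at least $1-C/n$:
\begin{enumerate}
\item $|\ip{x_i,x_j}|\le1/2$ for $i\ne j$, and $n^{-2}\le|z_i|\le2\sqrt{\log n}$ for all $i$;
\item at least $n/3$ of the $z_i$ are positive, and $\frac1n\sum_i\sigma(z_i)\in[\frac13,\frac12]$;
\item $\frac1n\sum_ix_ix_i^\top\preceq\frac2dI$, and $\widehat A:=\frac1n\sum_{i:z_i>0}\tx_i\tx_i^\top\succeq\hat\mu I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 follows from Fact~\ref{fact:sphere} and a union bound. Item 2 follows from Chebyshev's inequality. For item 3, apply Fact~\ref{fact:conc} to $\sqrt d\,x$ and to $\I(z>0)(\sqrt d\,x,-1)$. Both vectors are $O(1)$-sub-Gaussian, and both second-moment matrices are at least $(\frac12-\nu)I$. Undoing the scaling gives $\widehat A\succeq(1-C\sqrt{d/n})A\succeq\hat\mu I$.
\end{proof}

We record some consequences of this event. For any $u,u'$,
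\begin{equation}\label{eq:secant}
\widehat G(u)-\widehat G(u')=M(u-u'),\qquad M=\frac1n\sum_i\chi_i\tx_i\tx_i^\top,\qquad \hat\mu I\preceq M\preceq2I .
\end{equation}
Here $\chi_i=1$ if $z_i>0$, and otherwise $\chi_i\in[0,1]$ is a difference quotient of $\sigma$. Since $\widehat G(u_*)=0$,
\begin{equation}\label{eq:refconv}
\norm{U(s)-u_*}\le\sqrt d\,e^{-\hat\mu s}.
\end{equation}
Let $\bar U$ be the flow from $0$ with $\widehat G$ replaced by $G(u)=\E[\psi(u;x)\tx]$. Let $U^j$ be the flow from $0$ with the $j$-th summand of $\widehat G$ deleted. All these fields are $2$-Lipschitz gradients of convex functions, so the speed of each flow is nonincreasing. Each field has norm at most $\sqrt2/2$ at $0$. Thus $U$, $\bar U$ and $U^j$ have speed at most $1$.

\subsection{The population flow}
\begin{lemma}\label{lem:pop}
We have $\ip{\bar U(s),\tx}=(1-\alpha(s))z(x)+\beta(s)$, where $0\le\beta(s)\le\alpha(s)\le e^{-\mu s}$. For $s\ge1/25$ we also have $\beta(s)\ge ce^{-\mu s}$.
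\end{lemma}
\begin{proof}
By rotational symmetry about $v$, we can write $\bar U=(\sqrt d(1-\alpha)v,-\beta)$, with $\alpha(0)=1$ and $\beta(0)=0$. Put
\[
g_l=\E\big[\I(z\le0)\,|z|^l\,\sigma((1-\alpha)z+\beta)\big],\qquad l=0,1.
\]
The flow is $\dot\alpha=\E[\psi z]/d$ and $\dot\beta=-\E\psi$, that is,
\[
\dot\alpha=-\frac1d\Big(\frac\alpha2-\nu\beta+g_1\Big),\qquad \dot\beta=\nu\alpha-\frac\beta2-g_0 .
\]
On the triangle $0\le\beta\le\alpha\le1$ we have $0\le g_0\le\beta/2$ and $0\le g_1\le\nu\beta$. Hence
\begin{equation}\label{eq:ab}
-\frac\alpha{2d}\le\dot\alpha\le-\frac\alpha{12d},\qquad \nu\alpha-\beta\le\dot\beta\le\nu\alpha-\frac\beta2 .
\end{equation}
So $\dot\beta\ge0$ on the edge $\beta=0$, $\dot\alpha<0$ on the edge $\alpha=1$, and $\dot\beta\le-\alpha/12\le\dot\alpha$ on the edge $\beta=\alpha$. The field is Lipschitz, so the triangle is invariant. By \eqref{eq:ab}, $\alpha$ is nonincreasing, $\int_0^\infty\alpha\le12d$, and
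\begin{equation}\label{eq:beta}
\beta(s)\ge\nu(1-e^{-s})\alpha(s).
\end{equation}

Next, $g_0,g_1\le\alpha^2$. For $\alpha\ge1/2$ this follows from $g_l\le\alpha/2$. For $\alpha<1/2$ the integrand is at most $\alpha$, and it vanishes outside $-2\alpha\le z\le0$, an event of probability at most $\alpha$.

Let $\ell=\alpha+\omega\beta$, where $\omega=\nu/(d(\frac12-\mu))\le1/d$. Then $\alpha\le\ell\le2\alpha$. By \eqref{eq:mu},
\[
\dot\ell=-\mu\ell-g_1/d-\omega g_0,
\qquad\text{so}\qquad
-(\mu+2\alpha/d)\ell\le\dot\ell\le-\mu\ell .
\]
Therefore $e^{-24}e^{-\mu s}\le\ell(s)\le e^{-\mu s}$. Together with \eqref{eq:beta}, this proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:margin}}
For a continuous function $F$ on $[0,S]$, write $[F]=\sup_{s\le S}e^{\mu s}\norm{F(s)}$. Suppose that $F(0)=0$ and $\dot F=-M(s)F+g$ with $M(s)\succeq\hat\mu I$. Then $\norm{F(s)}\le\int_0^se^{-\hat\mu(s-s')}\norm{g(s')}\,ds'$, and so
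\begin{equation}\label{eq:duhamel}
[F]\le e^3S\,[g].
\end{equation}
Fix an $n^{-5}$-net of $[0,S]$ with at most $n^6$ points. We intersect the event of Lemma~\ref{lem:data} with two further events, defined in Steps 1 and 3.

\textbf{Step 1: the Euclidean error.} Let $\xi(s)=\widehat G(\bar U(s))-G(\bar U(s))$. By Lemma~\ref{lem:pop},
\begin{equation}\label{eq:psi}
|\psi(\bar U(s);x)|\le e^{-\mu s}(1+|z(x)|).
\end{equation}
Hence each of the first $d$ coordinates of $e^{\mu s}\psi(\bar U(s);x)\tx$ has sub-exponential norm $O(d^{-1/2})$, and the last has sub-exponential norm $O(1)$. Apply Bernstein's inequality to each coordinate at each net point. With probability $1-C/n$, we get $e^{\mu s}\norm{\xi(s)}\le C\sqrt{\log n/n}$ on the net. Since $\xi$ is $4$-Lipschitz and $e^{\mu S}=n^3$, it follows that $[\xi]\le C\sqrt{\log n/n}$.

By \eqref{eq:secant}, the difference $D=U-\bar U$ satisfies $\dot D=-M(s)D-\xi$. So \eqref{eq:duhamel} gives
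\begin{equation}\label{eq:D}
[D]\le C\kappa\sqrt{d/\log n}.
\end{equation}

\textbf{Step 2: the bias coordinate.} Write $D=(D_w,D_b)$. The last coordinate of the same equation is
\[
\dot D_b=-\Big(\frac1n\sum_i\chi_i\Big)D_b+\frac1n\sum_i\chi_i\ip{x_i,D_w}-\xi_b .
\]
By Lemma~\ref{lem:data}, the coefficient in parentheses is at least $1/3$, and the second term has absolute value at most $\sqrt{2/d}\,\norm{D_w}$. Since $\mu\le1/6$, integration gives
\begin{equation}\label{eq:Db}
[D_b]\le6\big(\sqrt{2/d}\,[D]+[\xi]\big)\le C\kappa .
\end{equation}

\textbf{Step 3: the error at one input.} The path $U^j-\bar U$ is independent of $x_j$. By Fact~\ref{fact:sphere}, with probability $1-C/n$, for all $j$ and all net points $s$,
\[
|\ip{(U^j(s)-\bar U(s))_w,x_j}|\le C\sqrt{\log n/d}\;\norm{U^j(s)-\bar U(s)} .
\]
Fix $j$, and put $Y=[U-U^j]$ and $Z=[\ip{D,\tx_j}]$. The speed bounds extend the last display to all $s\le S$, at a cost of $Cn^{-2}$ in the weighted norm. Using \eqref{eq:D}, \eqref{eq:Db} and $\log n\le d$, we obtain
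\begin{equation}\label{eq:Z}
Z\le[D_b]+Y+C\sqrt{\log n/d}\,(Y+[D])+Cn^{-2}\le C(\kappa+Y).
\end{equation}
On the other hand,
\[
\frac d{ds}(U-U^j)=-\big(\widehat G(U)-\widehat G(U^j)\big)-\frac1n\psi(U^j;x_j)\tx_j .
\]
The value $\psi(u;x_j)$ is a $1$-Lipschitz function of $\ip{u,\tx_j}$. So \eqref{eq:psi} gives $[\psi(U^j;x_j)]\le1+2\sqrt{\log n}+Z+\sqrt2\,Y$. By \eqref{eq:secant} and \eqref{eq:duhamel},
\[
Y\le\frac{CS}n\big(\sqrt{\log n}+Z+Y\big)\le C\kappa^2(1+Z+Y).
\]
For small $\kappa$, this and \eqref{eq:Z} imply $Z\le C\kappa$.

\textbf{Step 4: the margin.} If $z_j>0$ and $1/25\le s\le S$, then by Lemma~\ref{lem:pop},
\[
\ip{U(s),\tx_j}\ge\beta(s)-Ze^{-\mu s}\ge(c-C\kappa)e^{-\mu s}\ge\tfrac c2n^{-3}.
\]
If $s\ge S$, then \eqref{eq:refconv} gives $|\ip{U(s),\tx_j}-z_j|\le e^3\sqrt{2d}\,n^{-3}\le n^{-2}/2$ for every $j$. Since $|z_j|\ge n^{-2}$, both assertions follow. \qed

\medskip
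The reference flow does not involve $h$. We may therefore use Lemma~\ref{lem:margin} even though $h$ depends on the sample and the initialization.

\subsection{The live neurons at initialization}
\begin{lemma}\label{lem:init}
Assume the hypotheses of Theorem~\ref{thm:rec}, and fix a sample as in Lemma~\ref{lem:data}. With probability at least $1-3/n$,
\[
\frac{nmp}8\le N\le nmp,\qquad \frac{\eta n^2p}8\le h\le\tau,\qquad \max_r\norm{u_r(0)}\le\frac{\tau^2}{32n}.
\]
\end{lemma}
\begin{proof}
Since $e^{-B^2/2}\le\Gamma\le n^{-3}$, Fact~\ref{fact:gauss} shows that a pair is active on two given training inputs with probability at most $pe^{-B^2/6}\le p/n$. By the Bonferroni inequalities, it is live with probability between $np/2$ and $np$. So $N$ is binomial with mean in $[nmp/4,nmp/2]$, and this mean is at least $8\log n$. Chernoff's bounds give the claim about $N$ with probability $1-2/n$. The claim about $h$ follows.

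With probability $1-1/n$, all initial weights satisfy $\norm{w_r(0)}\le\sqrt d+\sqrt{2\log(mn)}$. Since $B^2\ge\log(mn)$, we then have $\norm{\theta_r(0)}\le2\sqrt dB$. Using $p\le e^{-B^2/2}/(2B)$,
\[
\norm{u_r(0)}\le n\sqrt m\,p\cdot2\sqrt dB\le n\sqrt d\,\Gamma\le\frac{\tau^2}{32n}.\qedhere
\]
\end{proof}

From now on we work on the events of Lemmas~\ref{lem:margin}, \ref{lem:data} and \ref{lem:init}, and the argument is deterministic. A \emph{positive} or \emph{negative} neuron means a live neuron with that sign.

\subsection{The initial phase}
\begin{lemma}\label{lem:early}
Let $t_1=\lceil\tau/(4h)\rceil$.
\begin{enumerate}
\item For $t<t_1$ we have $\sup_x|f_t(x)|\le\tau/2$. Every live neuron has $\norm{u_r(t_1)}\le2\tau$.
\item From step $t_1$ on, the negative neurons are inactive on the whole sample and do not move.
\item If $t\ge t_1$ and $ht\le1/25$, every positive neuron is active on the whole sample.
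\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varrho_t$ be the largest norm $\norm{u_r(t)}$ of a live neuron. The output is a difference of two averages, each in $[0,\sqrt2\varrho_t]$, so $|f_t|\le\sqrt2\varrho_t$. The mean label lies in $[1/3,0.6]$. Thus, while $\varrho_t\le1/20$, a step of \eqref{eq:scaled} has length at most $\sqrt2h(0.6+\sqrt2/20)\le h$. By induction,
\[
\varrho_t\le\frac{\tau^2}{32n}+ht\le\frac1{20}\qquad\text{whenever }ht\le\frac1{25}.
\]
For $t<t_1$ this gives $\varrho_t\le\tau/3$. Also $ht_1\le5\tau/4$. Item 1 follows.

For $t<t_1$ we now have $y_i-f_t(x_i)\ge\tau/2$ for all $i$. Moreover, $\ip{\tx_i,\tx_j}\in[1/2,2]$ for all $i,j$. So if neuron $r$ is active on some training input at such a step, then $a_r\ip{u_r,\tx_j}$ increases by at least $h\tau/(4n)$ for \emph{every} $j$. Over $t_1$ steps these increments sum to at least $\tau^2/(16n)$, which exceeds every $|\ip{u_r(0),\tx_j}|$.

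A positive neuron stays active on the input that made it live. It is therefore active on all inputs at step $t_1$. A negative neuron either becomes inactive on all inputs before $t_1$, or receives all $t_1$ increments and is inactive on all inputs at $t_1$. In both cases its gradient is zero from then on. This proves item 2.

Finally, suppose that a positive neuron is active on all inputs at a step with $ht\le1/25$. Its preactivation at $x_j$ changes by
\[
\frac hn\sum_i(y_i-f_t(x_i))\ip{\tx_i,\tx_j}\ge h\Big(\frac16-\frac{2\sqrt2}{20}\Big)>0 .
\]
Item 3 follows by induction.
\end{proof}

\subsection{The positive neurons do not split}
Put $\zeta=80dS\tau$. Then $\zeta\le C\kappa^4n^2\tau\le C\kappa^4n^{-3}$. For small $\kappa$, therefore, $\zeta\le n^2\tau/2$, and $\sqrt2\zeta$ is less than the margin in Lemma~\ref{lem:margin}.

\begin{lemma}\label{lem:track}
For all $t\ge t_1$, every positive neuron satisfies $\norm{u_r(t)-U(ht)}\le\zeta$. It is active on every $x_i$ with $z_i>0$. If $ht\ge S$, it is inactive on every $x_i$ with $z_i<0$.
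\end{lemma}
\begin{proof}
At any step $t\ge t_1$, the distance bound implies both statements about activity. This follows from Lemma~\ref{lem:early} if $ht\le1/25$, and from Lemma~\ref{lem:margin} otherwise.

We prove the distance bound by induction. At $t_1$ the distance is at most $2\tau+ht_1\le4\tau$. Suppose that the bound holds at steps $t_1,\dots,T$, and let $t$ be any of these steps. Let $\hat u(t)$ be the mean of the positive neurons, and let $\Lambda_t$ be their diameter. The output $f_t(x_i)$ is the average of $\sigma(\ip{u_r(t),\tx_i})$ over the positive neurons. Hence
\begin{equation}\label{eq:disagree}
\text{if some positive neuron is inactive on }x_i,\text{ then }\quad
f_t(x_i),\ \sigma(\ip{\hat u(t),\tx_i})\in[0,\sqrt2\Lambda_t].
\end{equation}

\textbf{The diameter.} Take two positive neurons $r,r'$, and put $\delta=u_r(t)-u_{r'}(t)$. They can disagree only where $z_i<0$, and there $y_i=\tau$. So their difference at the next step is $\delta-hF+hF'$, where $\norm{F'}\le\sqrt2\tau$ and
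\[
F=\frac1n\sum_{i:z_i<0}f_t(x_i)\big(\I_{r,i}(t)-\I_{r',i}(t)\big)\tx_i .
\]
We have $f_t(x_i)\ge0$ and $(\I_{r,i}-\I_{r',i})\ip{\delta,\tx_i}\ge0$, so $\ip{\delta,F}\ge0$. By \eqref{eq:disagree}, $\norm F\le2\Lambda_t$. Therefore $\norm{\delta-hF}^2\le(1+4h^2)\Lambda_t^2$, and
\[
\Lambda_{t+1}\le(1+2h^2)\Lambda_t+2h\tau .
\]
If $ht\ge S$, all positive neurons have the same activation pattern, and $\Lambda_{t+1}=\Lambda_t$. At most $S/h+1$ steps have $ht<S$, and $(1+2h^2)^{S/h+1}\le2$. Since $\Lambda_{t_1}\le4\tau$,
\begin{equation}\label{eq:diam}
\Lambda_t\le2\big(4\tau+2(S+1)\tau\big)\le5S\tau\qquad(t_1\le t\le T+1).
\end{equation}

\textbf{The mean.} Let $q_i$ be the fraction of positive neurons active on $x_i$ at step $t$. Then
\[
\hat u(t+1)=\hat u(t)-\frac hn\sum_iq_i(f_t(x_i)-y_i)\tx_i .
\]
If $q_i=1$, then $f_t(x_i)=\ip{\hat u(t),\tx_i}\ge0$, and $q_i(f_t(x_i)-y_i)$ is within $\tau$ of $\psi(\hat u(t);x_i)$. If $q_i<1$, then $z_i<0$, and by \eqref{eq:disagree} these two quantities differ by at most $\tau+\sqrt2\Lambda_t$. So $\hat u(t+1)$ is within $h(\sqrt2\tau+2\Lambda_t)$ of $\hat u(t)-h\widehat G(\hat u(t))$.

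The field $\widehat G$ is $2$-Lipschitz and $U$ has speed at most $1$. So $U(ht+h)$ is within $h^2$ of $U(ht)-h\widehat G(U(ht))$. By \eqref{eq:secant}, the map $u\mapsto u-h\widehat G(u)$ is $(1-h\hat\mu)$-Lipschitz. With \eqref{eq:diam} and $h\le\tau$, this gives
\[
\norm{\hat u(t+1)-U(ht+h)}\le(1-h\hat\mu)\norm{\hat u(t)-U(ht)}+11hS\tau .
\]
Thus the mean at step $T+1$ is within $4\tau+11S\tau/\hat\mu\le4\tau+77dS\tau$ of the reference flow. Adding \eqref{eq:diam} gives at most $\zeta$, which closes the induction.
\end{proof}

\subsection{Putting it all together}
\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Only the $2N\le2nmp$ live neurons are ever updated or active on the sample. Since $\hat\mu h\ge\eta n^2p/(56d)$, we have $3\sqrt d\,e^{-\hat\mu ht}\le\varepsilon_t$.

For $t\ge t_1$, the negative neurons contribute at most $2\sqrt2\tau$ in absolute value at any point of the sphere. By Lemma~\ref{lem:track} and \eqref{eq:refconv},
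\begin{equation}\label{eq:sup}
\sup_x|f_t(x)-f_*(x)|\le\sqrt2\big(\sqrt d\,e^{-\hat\mu ht}+\zeta\big)+2\sqrt2\tau\le\sqrt{2d}\,e^{-\hat\mu ht}+n^2\tau .
\end{equation}
The final bound also holds for $t<t_1$, because then $|f_t|\le\tau/2$, $|f_*|\le\sqrt d$ and $e^{-\hat\mu ht}\ge1/\sqrt2$. This proves the uniform estimate.

For the training error, let $T=\lceil S/h\rceil$. If $t\le T$, then $n^2\tau\le n^{-3}\le2e^{-\hat\mu ht}$, and \eqref{eq:sup} suffices. If $t\ge T$, every positive neuron has the teacher's activation pattern on the sample. Also $y_i=z_i$ whenever $z_i>0$, since then $z_i\ge n^{-2}>\tau$. Hence
\[
\hat u(t+1)-u_*=(I-h\widehat A)(\hat u(t)-u_*),\qquad |f_t(x_i)-f_*(x_i)|\le\sqrt2\,\norm{\hat u(t)-u_*}.
\]
Finally, $\norm{\hat u(T)-u_*}\le\sqrt d\,e^{-\hat\mu hT}+\zeta\le2\sqrt d\,e^{-\hat\mu hT}$. So the training error is at most $3\sqrt d\,e^{-\hat\mu ht}$ for $t\ge T$ as well.
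\end{proof}

\section{The Lower Bound}\label{app:low}
In the first two subsections we fix a sample with $|\ip{x_i,x_j}|\le1/2$ for $i\ne j$. By Fact~\ref{fact:sphere}, this event has probability at least $1-1/n$.

\subsection{The least eigenvalue}
We use the method of Hermite expansions and Hadamard powers from \cite{OS20,NM20}.
\begin{lemma}\label{lem:eig}
For all $B\ge0$, we have $\lambda\ge ce^{-B^2/2}/\sqrt{B^2+\log n}$. In particular, $\lambda\ge cp/\sqrt{\log n}$.
\end{lemma}
\begin{proof}
Let $P(\rho)=\sum_jc_j\rho^j$ be as in Fact~\ref{fact:gauss}, and let $J=\lceil\log_2(2n)\rceil$. Every Hadamard power of the Gram matrix $(\ip{x_i,x_{i'}})$ is positive semidefinite. By diagonal dominance, the powers of order $j\ge J$ are at least $I/2$. Thus $\lambda\ge\frac12\sum_{j\ge J}c_j$.

The formula for $P'$ gives $\sum_{j<J}jc_j\le eP'(1-1/J)\le C\sqrt J\,e^{-B^2/2}$. For $0<s\le1/(1+B^2)$, it also gives
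\[
c\sqrt s\,e^{-B^2/2}\le P(1)-P(1-s)\le s\sum_{j<J}jc_j+\sum_{j\ge J}c_j .
\]
Taking $s=c'/(J+B^2)$ with a small constant $c'$ proves the first claim. The second follows from $p\le e^{-B^2/2}/(1+B)$.
\end{proof}

\subsection{Linearization on the whole sphere}
\begin{lemma}\label{lem:lin}
Assume the hypotheses of Theorem~\ref{thm:low}. With probability at least $1-1/n$ over the initialization, the following holds for all $\norm y_\infty\le n$ and all $t$. The residual $\mathbf r(t)=(f_t(x_i)-y_i)_i$ satisfies $\norm{\mathbf r(t)}\le(1-\eta\lambda/2)^t\norm y$, and there is $\xi\in\R^n$ with
\[
\norm\xi_1\le\frac{2n^2}\lambda,\qquad
\Big\|f_t-\sum_j\xi_jK_B(\cdot,x_j)\Big\|_{L^2}\le\frac{n^6\log m}\Gamma .
\]
\end{lemma}
\begin{proof}
Put $R=3n^2/(\lambda\sqrt m)$ and $q=Re^{-B^2/2}$. The hypothesis on $\Gamma$ implies $B^2\le\log m$ and $n\le m$. So $ce^{-B^2/2}/\sqrt{\log m}\le\lambda\le2p\le e^{-B^2/2}$. It follows that
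\begin{equation}\label{eq:R}
\sqrt2R\le\frac{Cn^2\sqrt{\log m}}\Gamma\le\frac1{1+B},\qquad \frac1m\le q^2,\qquad \frac q\lambda\le\frac{Cn^2\log m}\Gamma .
\end{equation}
Let $\widehat K$ be the empirical kernel at initialization, in which the probability in $K_B$ is replaced by the fraction of neurons. Let $\phi(x)$ be the fraction of neurons with $|\ip{w_r(0),x}-B|\le\sqrt2R$. Define
\[
\Delta(x)=\max_j\Big(|\widehat K(x,x_j)-K_B(x,x_j)|+2\phi(x)+2\phi(x_j)\Big).
\]
Both $\widehat K(x,x_j)$ and $\phi(x)$ are averages of $m/2$ independent bounded variables, so they have variance $O(1/m)$. By Fact~\ref{fact:gauss}, $\E\phi(x)\le5q$. Thus $\E\Delta(x)^2\le Cnq^2$ for every unit $x$. By Markov's inequality, with probability at least $1-1/n$,
\begin{equation}\label{eq:Delta}
\norm\Delta_{L^2}^2+\sum_i\Delta(x_i)^2\le Cn^3q^2 .
\end{equation}
This event does not depend on the labels.

Assume the residual bound through step $t$. It holds at $t=0$ because $f_0=0$. Then $\eta\sum_{s\le t}\norm{\mathbf r(s)}_1\le2n^2/\lambda$. By \eqref{eq:gd}, every neuron stays within $R$ of its initial value through step $t+1$. For any unit $x$,
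\begin{equation}\label{eq:step}
f_{t+1}(x)-f_t(x)=-\eta\sum_jM_t(x,j)\,\mathbf r_j(t),\qquad
M_t(x,j)=\frac{\ip{\tx,\tx_j}}m\sum_r\chi_r(x)\,\I_{r,j}(t),
\end{equation}
where $\chi_r(x)\in[0,1]$ is a difference quotient of $\sigma$. If neuron $r$ is counted in neither $\phi(x)$ nor $\phi(x_j)$, then $\chi_r(x)$ and $\I_{r,j}(t)$ can be taken equal to its initial activation indicators. Hence $|M_t(x,j)-K_B(x,x_j)|\le\Delta(x)$.

By \eqref{eq:R} and \eqref{eq:Delta}, the matrix $(M_t(x_i,j))_{ij}$ is within $Cn^2q\le\lambda/2$ of $H^\infty$ in Frobenius norm. Also $\eta\norm{H^\infty}\le2\eta np\le1$. So $\norm{\mathbf r(t+1)}\le(1-\eta\lambda/2)\norm{\mathbf r(t)}$, which closes the induction.

Now sum \eqref{eq:step} over time, and put $\xi=-\eta\sum_{s<t}\mathbf r(s)$. The error in $L^2$ is at most
\[
\frac{2n^2}\lambda\norm\Delta_{L^2}\le\frac{Cn^{11/2}\log m}\Gamma\le\frac{n^6\log m}\Gamma.\qedhere
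\]
\end{proof}

\subsection{Distance from the span of a kernel}
The next lemma is the standard dimension argument, as in \cite{KMS20}, applied to our teacher.
\begin{lemma}\label{lem:dim}
Let $K$ be a bounded rotation-invariant kernel, and let $V=\mathrm{span}\{K(\cdot,x_j)\}_j$. With probability at least $1-2/n$, we have $\mathrm{dist}_{L^2}(f_*,V)^2\ge c/k^3$.
\end{lemma}
\begin{proof}
By rotation invariance, the law of this distance does not depend on $v$. We may therefore fix the sample and draw $v$ uniformly.

Let $d_j$ be the dimension of the spherical harmonics of degree $j$, and let $E_j$ be the squared norm of the degree-$j$ component of $f_*$. Let $\Pi$ be the projection onto degrees $j\ge k$, and put $E=\sum_{j\ge k}E_j$. Multilinear monomials are harmonic and $d_j$ is nondecreasing, so $d_j\ge\binom dk\ge n^2$ for $j\ge k$. Let $g$ be a unit vector in the range of $\Pi$, with components $g_j$. The Funk--Hecke formula gives
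\[
\E_v\ip{f_*,g}^2=\sum_{j\ge k}\frac{E_j}{d_j}\norm{g_j}_{L^2}^2\le\frac E{n^2}.
\]
Since $\dim\Pi V\le n$, the projection of $\Pi f_*$ onto $\Pi V$ has expected squared norm at most $E/n$. By Markov's inequality, with probability at least $1-2/n$,
\[
\mathrm{dist}(f_*,V)^2\ge\mathrm{dist}(\Pi f_*,\Pi V)^2\ge E/2 .
\]

It remains to bound $E$. The function $f_*-\Pi f_*$ is a polynomial in $z$ of degree less than $k$. Also $\sigma(z)=(z+|z|)/2$, and the density of $z$ is at least $1/5$ on $[-1,1]$. For even $j$, the Legendre polynomial $L_j$ satisfies
\[
\int_{-1}^1|z|L_j(z)\,dz=\frac{-2L_j(0)}{(j-1)(j+2)},\qquad
|L_j(0)|=2^{-j}\binom j{j/2}\ge\frac c{\sqrt{j+1}},\qquad
\int_{-1}^1L_j^2=\frac2{2j+1}.
\]
By Parseval's identity,
\[
E\ge\frac1{20}\min_{\deg Q\le k}\int_{-1}^1(|z|-Q(z))^2\,dz\ge c\sum_{j>k,\ j\text{ even}}j^{-4}\ge\frac c{k^3}.\qedhere
\]
\end{proof}
For a uniformly random teacher direction, the same proof applies to any fixed bounded kernel.

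\begin{proof}[Proof of Theorem~\ref{thm:low}]
Lemma~\ref{lem:eig} gives $\lambda>0$, and Lemma~\ref{lem:lin} gives the training bound. Lemmas~\ref{lem:lin} and \ref{lem:dim} give $\norm{f_t-f_*}_{L^2}\ge ck^{-3/2}-1/n$. Since $k=O(\log n)$, this is at least $ck^{-3/2}/2$.
\end{proof}

\section{The Whole Range of Biases}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:sep}]
In the first case, $\Gamma\ge m^{1/4}\ge n^7\log m$ and $k\le3$, so Theorem~\ref{thm:low} applies. In the second, $\Gamma=n^{-13}=\tau^2/n^3$. Since $me^{-B^2/2}=\sqrt2n^2$, Fact~\ref{fact:gauss} gives $cn^2/\sqrt{\log n}\le mp\le n^2$. So Theorem~\ref{thm:rec} applies, with $2nmp\le2n^3$. For $t\ge n^6$ we have $\varepsilon_t\le3\sqrt d\,e^{-n/(56d)}\le n^{-3}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
Here $\Gamma=m^{(1-\gamma)/2}$ and $mp=m^{1-\gamma/2-o(1)}$. For large $m$, Theorem~\ref{thm:low} applies if $\gamma<1$, and Theorem~\ref{thm:rec} applies if $1<\gamma<2$. This proves items 1 and 3, and the convergence in item 2.

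For $0<\gamma<1$, Lemmas~\ref{lem:eig} and \ref{lem:lin} give
\[
\sup_t\norm{f_t}_{L^2}\le Cn^2\sqrt{\log n}\;\norm{K_B(\cdot,x_1)/p}_{L^2}+o(1).
\]
The norm on the right does not depend on $x_1$. By Fact~\ref{fact:gauss}, $K_B(x,x_1)/p$ lies in $[0,2]$ and tends to $0$ for each $x\ne x_1$ as $B\to\infty$. Bounded convergence proves item 2.

For $\gamma\ge2$, a live pair exists with probability at most $nmp\le n/(2B)$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:kernel}]
If $0<\gamma<2$, then $mp\to\infty$, so the diagonal entries of $\widehat K/p$ tend to $2$ in probability. The off-diagonal entries are nonnegative, and their means tend to $0$ by Fact~\ref{fact:gauss}.

Now assume the hypotheses of Theorem~\ref{thm:rec} and the event of Lemma~\ref{lem:data}. The row sums of $H^\infty$ are at most $2p+2npe^{-B^2/6}\le4p$, and $\norm y^2\ge n/9$. So the square of \eqref{eq:source} is at least $32e^{-B^2/2}/(36p)\ge B$.
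\end{proof}

\section{Probability}\label{app:prob}
\begin{fact}[Gaussian estimates]\label{fact:gauss}
Let $B\ge0$. Let $P(\rho)$ be the probability that two standard Gaussians with correlation $\rho$ are both at least $B$.
\begin{enumerate}
\item $ce^{-B^2/2}/(1+B)\le p\le e^{-B^2/2}/(2\max\{1,B\})$.
\item For $0\le s\le1/(1+B)$, we have $\Pp[|\mathcal N(0,1)-B|\le s]\le3se^{-B^2/2}$.
\item For $\rho>-1$, we have $P(\rho)\le p\exp\big(-\frac{B^2}2\cdot\frac{1-\rho}{1+\rho}\big)$.
\item $P(\rho)=\sum_{j\ge0}c_j\rho^j$ on $[-1,1]$ with $c_j\ge0$, and $P'(\rho)=e^{-B^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$ on $(-1,1)$.
\item For $w\sim\mathcal N(0,I_d)$ and $s\ge0$, we have $\Pp[\norm w>\sqrt d+s]\le e^{-s^2/2}$.
\end{enumerate}
\end{fact}
Items 1 and 5 are standard tail bounds. Item 2 is the flipping estimate of \cite{YJZLW23}: on the strip, the density is at most $e^{-B^2/2+Bs}/\sqrt{2\pi}$. For item 3, the sum of the two Gaussians must be at least $2B$, and $e^{s^2/2}\Pp[\mathcal N(0,1)\ge s]$ decreases in $s$. Item 4 consists of Mehler's expansion and Plackett's identity.

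\begin{fact}[The sphere]\label{fact:sphere}
Let $x$ be uniform on $\mathbb S^{d-1}$, and let $z=\sqrt d\ip{v,x}$ for a unit vector $v$. Then $\E z^2=1$, and $\Pp[|z|\ge s]\le2e^{-s^2/2}$ for $s\ge0$. The density of $z$ is proportional to $(1-z^2/d)_+^{(d-3)/2}$. For large $d$, it is at most $1/2$ everywhere and at least $1/5$ on $[-1,1]$. Also $\E\sigma(z)\to1/\sqrt{2\pi}$ as $d\to\infty$. In particular, if $n\le e^{d/24}$, then some pair of inputs has $|\ip{x_i,x_j}|>1/2$ with probability at most $n^2e^{-d/8}\le1/n$.
\end{fact}

\begin{fact}[{\cite[Proposition 5.16, Theorem 5.39]{Ver12}}]\label{fact:conc}
The average of $n$ i.i.d.\ variables with sub-exponential norm at most $b$ is within $Cb\sqrt{\log n/n}$ of its mean with probability at least $1-2n^{-10}$.

Let $X_1,\dots,X_n$ be i.i.d.\ $O(1)$-sub-Gaussian vectors of dimension at most $d+1$, where $n\ge d$, and suppose that $\Sigma=\E X_1X_1^\top\succeq cI$. With probability at least $1-2e^{-d}$,
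\[
(1-C\sqrt{d/n})\,\Sigma\preceq\frac1n\sum_iX_iX_i^\top\preceq(1+C\sqrt{d/n})\,\Sigma .
\]
\end{fact}

\end{document}
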